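# A short proof of the total variation error bound for fleet allocation and routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romeijnders derived an error bound for a concave approximation of a two-stage integer recourse model for fleet allocation and routing on an acyclic network. The bound assumes independent, nonnegative, continuously distributed demands, and it is expressed in the total variations of their densities. Its proof uses monotone optimal dual solutions and a worst-case theory for expectations of periodic functions. We give a short proof of the same bound, under the same assumptions, that needs neither. The main step pairs each point where the centered rounding error is positive with a mirror image where it is negative. A suitable choice of mirror removes any monotone weight, and one integration then gives both branches of the bound. The argument also proves the known bounds for the $\alpha$-approximation and the shifted LP-relaxation of totally unimodular models with complete, sufficiently expensive recourse and independent, integrable, continuously distributed right-hand sides.

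## 1 Introduction

A two-stage recourse model in maximization form reads

$$
\eta^*:=\max_x\{G(x):x\in X\},\qquad G(x):=\mathbb E[g(x,\omega)],
$$

where $x$ is chosen before the random vector $\omega$ is observed, and $g(x,\omega)$ is the profit after an optimal second-stage decision. If that decision must be integer, then $G$ need not be concave. One may then optimize $G_0(x):=\mathbb E[g_0(x,\omega)]$ instead, for some $g_0$ that is concave in $x$. If $|G-G_0|\le U$ on $X$, a maximizer of $G_0$ loses at most $2U$ in the original model.

The main theorem of Chapter 5 of Romeijnders' thesis [8, Theorem 5.2] supplies such a $U$ for a fleet allocation and routing problem. The network is acyclic, every node has a path to the sink, and the random demands $\omega_e\ge0$ on the arcs are independent with densities $f_e$. The theorem states that

$$
|G(x)-G_0(x)|\le\sum_{e}(r_e+c_e)\,h(|\Delta|f_e),\qquad x\in X. \tag{1}
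$$

The sum runs over the arcs on which investment affects demand, $r_e$ and $c_e$ are the reward and cost on arc $e$, and

$$
h(B):=\begin{cases}B/8,&0<B\le4,\\ 1-2/B,&4\le B\le\infty.\end{cases}
$$

Throughout, $|\Delta|f$ is the total variation of $f$ over the whole real line, so jumps at the ends of the support count.

The purpose of this paper is to prove (1) from first principles. The proof has one analytic step, a reflection argument that leads directly to

$$
\tfrac12h(B)=\int_0^{1/2}\min\{Bs/2,\,1\}\,ds. \tag{2}
$$

The two terms in the minimum express two facts: a density of variation $B$ rises by at most $B/2$ in total, and its mass is one. Apart from elementary analysis, the only result used for (1) is the integrality of network flows.

Section 2 discusses earlier work. Section 3 proves two lemmas on rounding errors and applies them to models with complete recourse. Section 4 proves (1), and Section 5 concludes.

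## 2 Literature review

### 2.1 Error bounds for integer recourse models

The $\alpha$-approximations originate with Klein Haneveld, Stougie and van der Vlerk [3], and van der Vlerk [13] extended them beyond simple recourse. For totally unimodular (TU) recourse matrices, Romeijnders, van der Vlerk and Klein Haneveld proved the error bound involving $h$ in [10]. In [11] they introduced the shifted LP-relaxation, for which the bound is halved. Both results are restated in [8, Theorem 5.1]. The chapter containing (1) was later published in revised form with Morton [9].

The proof of (1) in [8] has four steps.

1. Both recourse functions are dualized.
2. Optimal multipliers are selected that are bounded and monotone in the demands [8, Lemma 5.3].
3. The expectation of a monotone multiplier times a zero-mean periodic function is bounded by an extremal value over all densities of given variation [8, Proposition 5.1].
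4. This extremal value is evaluated or bounded for the relevant periodic functions [8, (5.13)].

The last two steps carry the analytic difficulty. They are imported from the theory developed in [11], and we use neither of them.

We do keep two ideas from these papers. One is that the rounding error is multiplied by a bounded monotone weight. The other is to write this error as a difference of two sawtooth functions, as in [8, (5.29)].

### 2.2 Rounding errors and total variation

Dümbgen and Leuenberger [1, Theorem 1] show that the density of a random variable reduced modulo one has oscillation at most $|\Delta|f/2$. They sum increments of $f$ over disjoint intervals, and we borrow this device. Their resulting discrepancy bound $|\Delta|f/8$ is also attributed to Kemperman [2].

Plaue and Gutzeit [7, Theorem 6.2] bound the mean error of rounding to the nearest integer by $|\Delta|f/16$, using integration by parts. This covers the linear branch of Lemma 1 below when the weight is constant. Kryeziu [4] uses integration by parts to obtain bounds for general recourse residuals on boxes. These are linear in the variation, and include an extra term for residuals that are not centered.

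The statement of Lemma 1 follows from [11], so our contribution is its proof. We have not found elsewhere the choice of reflection that removes the weight. The last estimate in that proof is a case of the bathtub principle [5, Theorem 1.14], and Lemma 2 uses the familiar replacement of one coordinate at a time, as in Lindeberg's method [6].

## 3 Expected rounding errors

Write $\{t\}:=t-\lfloor t\rfloor$ and $t^+:=\max\{t,0\}$, and define the sawtooth function

$$
\varphi(t):=\tfrac12-\{t\},\qquad t\in\mathbb R.
$$

### 3.1 One random variable

**Lemma 1.** *Let $\omega$ be a random variable with density $f$, and let $w:\mathbb R\to[0,1]$ be monotone. Then, for all $\gamma>0$ and $\delta\in\mathbb R$,*

$$
\big|\mathbb E[w(\omega)\,\varphi(\gamma\omega+\delta)]\big|\le\tfrac12\,h\big(|\Delta|f/\gamma\big).
$$

*Proof.* The density of $\gamma\omega+\delta$ has variation $|\Delta|f/\gamma$, and $w(\omega)$ is a monotone function of $\gamma\omega+\delta$. So we may take $\gamma=1$ and $\delta=0$. Since $\varphi$ is odd off the integers, replacing $\omega$ by $-\omega$ and $w(t)$ by $w(-t)$ changes the sign of the expectation. It therefore suffices to prove the upper bound. We may assume that $B:=|\Delta|f$ is finite, because $|\varphi|\le\frac12$.

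Set $\kappa=0$ if $w$ is non-increasing, and $\kappa=1$ otherwise. For $k\in\mathbb Z$ and $0<t<\frac12$, pair the point $k+t$ with its mirror image $k+\kappa-t$. These pairs cover every point outside $\frac12\mathbb Z$ exactly once, and

$$
\varphi(k+t)=\tfrac12-t=-\varphi(k+\kappa-t),\qquad w(k+t)\le w(k+\kappa-t).
$$

Hence

$$
\begin{aligned}
\mathbb E[w(\omega)\varphi(\omega)]
&=\int_0^{1/2}(\tfrac12-t)\sum_{k}\big[(wf)(k+t)-(wf)(k+\kappa-t)\big]\,dt\\
&\le\int_0^{1/2}(\tfrac12-t)\sum_k w(k+t)\big[f(k+t)-f(k+\kappa-t)\big]\,dt\\
&\le\int_0^{1/2}(\tfrac12-t)\,p(t)\,dt,
\end{aligned}
$$

where $p(t):=\sum_k\big[f(k+t)-f(k+\kappa-t)\big]^+$. This function satisfies

$$
\int_0^{1/2}p(t)\,dt\le1\qquad\text{and}\qquad p(t)\le B/2.
$$

The first inequality holds because $p(t)\le\sum_kf(k+t)$. For the second, note that $p(t)$ is a sum of rises of $f$ over disjoint intervals if $\kappa=0$, and a sum of falls if $\kappa=1$. Take the endpoints of finitely many of these intervals, and add a first and a last point at which $f<\epsilon$. Such points exist because $f$ is integrable. Along this increasing sequence, the total rise and total fall of $f$ add up to at most $B$ and differ by less than $\epsilon$. Each is thus at most $(B+\epsilon)/2$, and $\epsilon>0$ is arbitrary.

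Interchanging the order of integration and using (2), we obtain

$$
\int_0^{1/2}(\tfrac12-t)\,p(t)\,dt=\int_0^{1/2}\!\int_0^sp(t)\,dt\,ds\le\int_0^{1/2}\min\{Bs/2,\,1\}\,ds=\tfrac12h(B).\qquad\square
$$

If $\omega\ge0$, the lemma also applies to a monotone $w:\mathbb R_+\to[0,1]$, extended by $w(t):=w(0)$ for $t<0$.

### 3.2 Independent random variables

The next lemma shows where the monotone weight comes from: it is the slope of the value function.

**Lemma 2.** *Let $I$ be $\mathbb R$ or $\mathbb R_+$, and let $v:I^m\to\mathbb R$ be concave or convex, with constants $L_i\ge0$ such that*

$$
0\le v(s')-v(s)\le\sum_iL_i(s_i'-s_i)\qquad\text{whenever }s\le s'. \tag{3}
$$

*Let $\omega_1,\dots,\omega_m$ be independent with values in $I$. Let $R_i,S_i:I\to I$ be non-decreasing with $R_i-S_i$ bounded, and suppose that*

$$
\big|\mathbb E\big[w(\omega_i)\big(R_i(\omega_i)-S_i(\omega_i)\big)\big]\big|\le\varepsilon_i\qquad\text{for every monotone }w:I\to[0,1]. \tag{4}
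$$

*Then, with $R$ and $S$ applied componentwise,*

$$
\big|\mathbb E[v(R(\omega))-v(S(\omega))]\big|\le\sum_iL_i\varepsilon_i.
$$

*Proof.* Pass from $S(\omega)$ to $R(\omega)$ one coordinate at a time. Step $i$ changes $v$ by the bounded amount $u(R_i(\omega_i))-u(S_i(\omega_i))$, where $u$ is $v$ regarded as a function of its $i$-th argument. Conditioning on the other components of $\omega$ fixes $u$ and leaves the distribution of $\omega_i$ unchanged.

The right derivative $u'$ is monotone with values in $[0,L_i]$. If $u$ is concave, then pointwise on $I$,

$$
u'(R_i)\,(R_i-S_i)\le u(R_i)-u(S_i)\le u'(S_i)\,(R_i-S_i).
$$

If $u$ is convex, both inequalities are reversed. The weights $u'\circ R_i$ and $u'\circ S_i$ are monotone, so by (4) both outer terms have expectation in $[-L_i\varepsilon_i,L_i\varepsilon_i]$. The same then holds for the middle term. Average over the other components and sum over $i$. $\square$

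### 3.3 Totally unimodular models with complete recourse

We first recover [8, Theorem 5.1], which will not be needed in Section 4. Let $W$ be a TU matrix with $m$ rows, and define

$$
g(x,\omega):=cx+\min\{qy:Wy\ge\omega-Tx,\ y\in\mathbb Z_+^{n_2}\},\qquad
v(s):=\min\{qy:Wy\ge s,\ y\in\mathbb R_+^{n_2}\}.
$$

With $\mathbf 1$ the all-one vector and $\alpha\in\mathbb R^m$, the shifted LP-relaxation and the $\alpha$-approximation are

$$
\hat g(x,\omega):=cx+v(\omega+\tfrac12\mathbf 1-Tx),\qquad g_\alpha(x,\omega):=cx+v(\lceil\omega-\alpha\rceil+\alpha-Tx).
$$

In this subsection, $G$, $\hat G$ and $G_\alpha$ denote the expectations of $g$, $\hat g$ and $g_\alpha$.

**Theorem 1** ([10, 11]). *Assume that the second stage is feasible for every right-hand side and that $\Lambda:=\{\lambda\in\mathbb R^m_+:\lambda W\le q\}$ is non-empty. Let the $\omega_i$ be independent and integrable, with densities $f_i$, and put $\lambda_i^*:=\max\{\lambda_i:\lambda\in\Lambda\}$. Then, for all $x$ and $\alpha$,*

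$$
|G(x)-\hat G(x)|\le\frac12\sum_i\lambda_i^*h(|\Delta|f_i),\qquad |G(x)-G_\alpha(x)|\le\sum_i\lambda_i^*h(|\Delta|f_i).
$$

*Proof.* By LP duality, $v(s)=\max_{\lambda\in\Lambda}\lambda s$, and $\Lambda$ is bounded because $v(\mathbf 1)<\infty$. So $v$ is convex and satisfies (3) with $L_i=\lambda_i^*$. Put $\zeta:=Tx$. Since $W$ is TU, its LP has an integer optimum for every integer right-hand side [12, Chapter 19]. Thus $g(x,\omega)=cx+v(\lceil\omega-\zeta\rceil)$.

Apply Lemma 2 with $R_i(t)=\lceil t-\zeta_i\rceil$, and use that $\lceil t\rceil=t+\frac12+\varphi(t)$ for $t\notin\mathbb Z$.

- For $S_i(t)=t+\frac12-\zeta_i$, we have $R_i(t)-S_i(t)=\varphi(t-\zeta_i)$ almost everywhere. Lemma 1 gives (4) with $\varepsilon_i=\frac12h(|\Delta|f_i)$.
- For $S_i(t)=\lceil t-\alpha_i\rceil+\alpha_i-\zeta_i$, we have $R_i(t)-S_i(t)=\varphi(t-\zeta_i)-\varphi(t-\alpha_i)$ almost everywhere. Lemma 1 gives (4) with $\varepsilon_i=h(|\Delta|f_i)$. $\square$

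## 4 Fleet allocation and routing problem

### 4.1 Problem definition and model formulation

We use the model of [8, Section 5.4]. Let $(V,E)$ be a directed acyclic graph with source nodes $V_s$, a sink $\tau\notin V_s$, and node-arc incidence matrix $A$. The graph is *$\tau$-connected* if every node has a directed path to $\tau$.

The first-stage decision $x=(n,\beta)$ distributes $N$ trucks over the sources and invests $\beta_e$ in arc $e$ at unit cost $q_e$:

$$
X:=\Big\{(n,\beta)\in\mathbb Z_+^{V_s}\times\mathbb R_+^{E}:\ \sum_{i\in V_s}n_i=N\Big\}.
$$

The arcs are partitioned into $E^*$, $E^+$ and $E^0$, according to whether investment has a multiplicative effect, an additive effect, or no effect. For $\omega\in\mathbb R_+^E$, the demand on arc $e$ is

$$
D_e:=\gamma_e\omega_e+\delta_e,\qquad
(\gamma_e,\delta_e):=\begin{cases}(1+\beta_e,\,0),&e\in E^*,\\ (1,\,\beta_e),&e\in E^+,\\ (1,\,0),&e\in E^0.\end{cases}
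$$

In the second stage all trucks travel to $\tau$. On arc $e$, a number $y_e\le D_e$ of them earn $r_e>0$ each, and the remaining $z_e$ pay $c_e>0$ each. Let $b(n)$ have entry $n_i$ at source $i$, entry $-N$ at $\tau$, and zeros elsewhere. Then

$$
g(x,\omega):=-q\beta+\max\{ry-cz:\ A(y+z)=b(n),\ y\le D,\ y,z\in\mathbb Z_+^E\}.
$$

For fixed $n$, define the value of the continuous routing problem by

$$
v(s):=\max\{ry-cz:\ A(y+z)=b(n),\ y\le s,\ y,z\in\mathbb R_+^E\},\qquad s\in\mathbb R_+^E.
$$

**Lemma 3.** *If the graph is acyclic and $\tau$-connected, then $v$ is bounded and concave, and it satisfies (3) with $L_e=r_e+c_e$. Moreover, $g(x,\omega)=-q\beta+v(\lfloor D\rfloor)$.*

*Proof.* Sending every truck along a path to $\tau$, with $y=0$, is feasible. By acyclicity, every feasible flow has $y_e+z_e\le N$ on each arc. So the maximum exists and $v$ is bounded. Taking convex combinations of feasible solutions shows that $v$ is concave, and $v$ is clearly non-decreasing.

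Let $s\le s'$, and let $(y,z)$ be optimal for $s'$. Move $(y_e-s_e)^+\le s'_e-s_e$ units from $y_e$ to $z_e$ on each arc. The result is feasible for $s$, and each unit moved loses $r_e+c_e$. This proves (3).

For integer $y$, the constraints $y\le D$ and $y\le\lfloor D\rfloor$ are equivalent. The problem defining $v(\lfloor D\rfloor)$ is a network flow problem with two parallel arcs for each $e$, and with integer supplies and capacities. Such a problem has an integer optimal solution whenever it has an optimal solution [12, Chapter 19]. $\square$

### 4.2 Concave approximation and error bound

The approximation of [8] drops the second-stage integrality constraints and rounds down only the base demand $\omega_e$. That is, $g_0(x,\omega):=-q\beta+v(\tilde D)$, where

$$
\tilde D_e:=D_e-\{\omega_e\}=\begin{cases}\lfloor\omega_e\rfloor+\omega_e\beta_e,&e\in E^*,\\ \lfloor\omega_e\rfloor+\beta_e,&e\in E^+,\\ \lfloor\omega_e\rfloor,&e\in E^0.\end{cases}
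$$

Let $G(x):=\mathbb E[g(x,\omega)]$ and $G_0(x):=\mathbb E[g_0(x,\omega)]$.

**Theorem 2** ([8, Theorem 5.2]). *Let the graph be acyclic and $\tau$-connected, and let the $\omega_e$ be independent and nonnegative, with densities $f_e$. Then, for every $x\in X$,*

$$
|G(x)-G_0(x)|\le\sum_{e\in E^*\cup E^+}(r_e+c_e)\,h(|\Delta|f_e).
$$

*Proof.* Fix $x\in X$. By Lemma 3,

$$
G(x)-G_0(x)=\mathbb E\big[v(\lfloor D\rfloor)-v(\tilde D)\big].
$$

Both $\lfloor D_e\rfloor$ and $\tilde D_e$ are nonnegative, non-decreasing functions of $\omega_e\in\mathbb R_+$. Take these as $R_e$ and $S_e$ in Lemma 2. Their difference is

$$
\lfloor D_e\rfloor-\tilde D_e=\{\omega_e\}-\{D_e\}=\varphi(\gamma_e\omega_e+\delta_e)-\varphi(\omega_e).
$$

It vanishes for $e\in E^0$, so there (4) holds with $\varepsilon_e=0$. On every other arc, Lemma 1 applied to the two terms gives (4) with

$$
\varepsilon_e=\tfrac12h(|\Delta|f_e/\gamma_e)+\tfrac12h(|\Delta|f_e)\le h(|\Delta|f_e),
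$$

since $\gamma_e\ge1$ and $h$ is increasing. Lemma 2 with $L_e=r_e+c_e$ completes the proof. $\square$

The following example, in the spirit of the tightness results of [11], shows that $h$ cannot be lowered at any finite $B$.

**Example.** Take a single additive arc, $0\le\beta<1$, and $0\le\omega\le N-1$. Since $v(s)=(r+c)s-cN$ on $[0,N]$,

$$
G_0(x)-G(x)=(r+c)\big(\beta-\mathbb P(\{\omega\}\ge1-\beta)\big).
$$

For $B\ge4$, let $\omega$ be uniform on $[0,2/B)$ and let $\beta=1-2/B$. The variation is $B$ and the error is $(r+c)(1-2/B)$.

For $B\le4$, let $\beta=\frac12$. The uniform density on $[0,k+\frac12)$, $k\in\mathbb Z_+$, has variation $4/(2k+1)$ and error $(r+c)/(4k+2)$. Both quantities are linear under finite mixtures of these densities, since each mixture has variation $2f(0)$. So every $B\in(0,4]$ occurs with error $(r+c)B/8$, for $N$ large enough.

## 5 Summary and conclusions

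We have proved the error bound of [8] for the fleet allocation and routing problem with independent demands, with its original constants and for both types of investment. The same two lemmas give the bounds of [10, 11] for TU models with complete recourse and independent right-hand sides.

Concavity of the routing problem replaces the dual representations and the selection of monotone multipliers. A reflection of the sawtooth function replaces both the removal of the multiplier and the extremal problem over densities. The reflection relies on the symmetry of the sawtooth, so it does not recover the bounds of [11] for general periodic functions. Those bounds are not needed for either theorem.

## References

[1] L. Dümbgen and C. Leuenberger. Explicit bounds for the approximation error in Benford's law. *Electronic Communications in Probability* 13 (2008), 99–112. arXiv:0705.4488.

[2] J. H. B. Kemperman. Bounds on the discrepancy modulo 1 of a real random variable (abstract). *IMS Bulletin* 4 (1975).

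[3] W. K. Klein Haneveld, L. Stougie and M. H. van der Vlerk. Simple integer recourse models: convexity and convex approximations. *Mathematical Programming* 108 (2006), 435–473.

[4] A. Kryeziu. Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245, 2026.

[5] E. H. Lieb and M. Loss. *Analysis*, 2nd edition. American Mathematical Society, 2001.

[6] J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* 15 (1922), 211–225.

[7] M. Plaue and M. Gutzeit. Some explicit non-asymptotic error bounds for Sheppard's corrections to the mean and variance. arXiv:2612.12961, 2026.

[8] W. Romeijnders. *Total variation error bounds for convex approximations of two-stage mixed-integer recourse models.* PhD thesis, University of Groningen, 2015.

[9] W. Romeijnders, D. P. Morton and M. H. van der Vlerk. Assessing the quality of convex approximations for two-stage totally unimodular integer recourse models. *INFORMS Journal on Computing* 29 (2017), 211–231.

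[10] W. Romeijnders, M. H. van der Vlerk and W. K. Klein Haneveld. Convex approximations for totally unimodular integer recourse models: a uniform error bound. *SIAM Journal on Optimization* 25 (2015), 130–158.

[11] W. Romeijnders, M. H. van der Vlerk and W. K. Klein Haneveld. Total variation bounds on the expectation of periodic functions with applications to recourse approximations. *Mathematical Programming* 157 (2016), 3–46.

[12] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[13] M. H. van der Vlerk. Convex approximations for complete integer recourse models. *Mathematical Programming* 99 (2004), 297–310.
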